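# A Short Proof of the Error Bound for Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the error bound of Joachims and Hopcroft (2005) for correlation clustering in a planted partition model. The proof consists of an estimate for a single edge and one pointwise inequality, and it quotes no concentration result. It keeps the hypotheses and constants of the original theorem, and it strengthens the conclusion from a tail bound to an exponential moment bound. We also show that the theorem implies the single-edge estimate, and that its term $n\ln n$ has the right order.

## 1. Introduction

Correlation clustering (Bansal et al., 2002) looks for the partition that agrees best with a matrix of pairwise weights. Joachims and Hopcroft (2005, Theorem 1) showed that when the weights are independent noisy observations of a planted partition, the optimum is unlikely to be far from that partition. How much machinery does this guarantee need? Which steps of its proof reflect the problem, and which are bookkeeping?

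The only earlier proof we know of is the original one. It bounds the probability that one fixed competitor beats the planted partition, using the tail inequality of Hoeffding (1963). It then counts partitions by induction and takes a union bound over the distant ones. The same pattern of a tail bound followed by a union bound is still used for planted instances (e.g. Garg et al., 2026). Other work on noisy correlation clustering, such as that of Mathieu and Schudy (2010) and Makarychev et al. (2015), concerns efficient algorithms in different models.

Our proof needs no tail bound for an individual competitor. We give every edge a factor of mean at most one, chosen so that the product of the factors on the misclassified edges dominates the exponential of the error. Both tools are known. Bounding the exponentiated loss of a minimizer by a sum over all candidates is standard in the analysis of minimum description length estimators. It goes back to Barron and Cover (1991), and the closest general statement we know is Lemma 2.1 of Zhang (2006); see also van Erven et al. (2015). The estimate for one edge is a form of Hoeffding's lemma, and we prove it by trimming the second-derivative argument in Boucheron et al. (2013, Lemma 2.2). Our contribution is to combine the two so that the intermediate steps of the original proof are no longer needed.

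We first fix the setting in Sections 2 and 3. The whole proof is in Section 4.1. Section 5, on which the proof does not depend, asks whether its two remaining ingredients can be weakened.

## 2. The Clustering Objective

Let $W$ be a real $n\times n$ matrix of edge weights on the vertices $1,\dots,n$, where $n\ge2$. Edges are ordered pairs. For a partition $S$ of the vertices, let $Y(S)_{ij}$ be $1$ if $i$ and $j$ share a cluster and $0$ otherwise. With $W^+_{ij}=\max\{W_{ij},0\}$ and $W^-_{ij}=\min\{W_{ij},0\}$, the cost of $S$ is

$$
\begin{aligned}
cost_W(S)&=\sum_{i,j}\left[(1-Y(S)_{ij})W^+_{ij}-Y(S)_{ij}W^-_{ij}\right]\\
&=\sum_{i,j}W^+_{ij}-\sum_{i,j}Y(S)_{ij}W_{ij}.
\end{aligned}\tag{1}
$$

Correlation clustering returns a partition $\hat S$ of minimum cost, with no restriction on the number of clusters. Ties may be broken arbitrarily. In particular, our bounds hold for the minimizer with the largest error. The diagonal of $W$ contributes equally to every partition, so we ignore it.

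## 3. The Planted Partition Model

The data come from the generalized planted partition model of Joachims and Hopcroft (2005).

**Definition 1 (Planted Model)** *Fix any partition $S^*$ and numbers $a<b$ and $\mu_-<0<\mu_+$. The weights $W_{ij}$, $i\ne j$, are independent and take values in $[a,b]$. They satisfy $E(W_{ij})\ge\mu_+$ if $Y(S^*)_{ij}=1$, and $E(W_{ij})\le\mu_-$ otherwise. We call $\mu=\min\{\mu_+,-\mu_-\}$ the margin.*

The misclassified edges of a partition $S$, their number, and the error rate are

$$
D(S)=\{(i,j):Y(S)_{ij}\ne Y(S^*)_{ij}\},\qquad d(S,S^*)=|D(S)|,\qquad Err(S,S^*)=\frac{d(S,S^*)}{n(n-1)}.
$$

## 4. Bounding the Error

### 4.1. Proof of the Finite Sample Bound

We first show that the factor attached to an edge has mean at most one. We then multiply these factors over the misclassified edges.

**Lemma 1** *If a random variable $X$ takes values in an interval of length $2$ and $E(X)\ge\mu>0$, then $E\big(e^{\mu^2/2-\mu X}\big)\le1$.*

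**Proof** Let $c$ be the midpoint of the interval and put $f(t)=E\big(e^{t(c-X)}\big)$. Since $(c-X)^2\le1$, differentiating under the expectation gives $f''\le f$. Hence

$$(\ln f)''=f''/f-(f'/f)^2\le1 .$$

At $t=0$, the function $\ln f$ has value $0$ and slope $c-E(X)\le c-\mu$. Taylor's theorem gives $\ln f(\mu)\le\mu(c-\mu)+\mu^2/2$. Subtracting $\mu c$ from both sides leaves $\ln E(e^{-\mu X})\le-\mu^2/2$. ∎

Inequality (3) below is the theorem of Joachims and Hopcroft.

**Theorem 1** *In the model of Definition 1, correlation clustering satisfies*

$$E\left(e^{2\,d(\hat S,S^*)\frac{\mu^2}{(b-a)^2}}\right)\le n^n. \tag{2}$$

*Consequently, for every $\epsilon\ge 0$,*

$$P\big(Err(\hat S,S^*)\ge\epsilon\big)\le e^{\,n\ln(n)-2\,\epsilon\,n(n-1)\frac{\mu^2}{(b-a)^2}}. \tag{3}$$

**Proof** Multiplying $W$ by a positive constant changes neither the minimizers nor $\mu/(b-a)$, so assume $b-a=2$. Put $X_{ij}=W_{ij}$ within the clusters of $S^*$, and $X_{ij}=-W_{ij}$ between them. The factors $Z_{ij}=e^{\mu^2/2-\mu X_{ij}}$ are positive and independent, and by Lemma 1 each has mean at most one.

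By (1), we have $\sum_{(i,j)\in D(\hat S)}X_{ij}=cost_W(\hat S)-cost_W(S^*)\le0$. Therefore, for every $W$,

$$e^{\mu^2 d(\hat S,S^*)/2}\;\le\prod_{(i,j)\in D(\hat S)}Z_{ij}\;\le\;\sum_{S}\ \prod_{(i,j)\in D(S)}Z_{ij}. \tag{4}$$

Each term of the sum has mean at most one, by independence. There are at most $n^n$ terms, since every partition arises from labeling the $n$ vertices with $1,\dots,n$. Taking expectations gives (2), and Markov's inequality turns (2) into (3). ∎

By Jensen's inequality, (2) also bounds the expected error rate:

$$E\big(Err(\hat S,S^*)\big)\le\frac{(b-a)^2\ln n}{2\mu^2(n-1)}.$$

In the example of Joachims and Hopcroft, with $n=3000$, $\mu=0.5$ and weights in $[-1,1]$, the expected error rate is thus below $2.2\%$.

### 4.2. Comparison with the Original Proof

Both proofs ultimately rest on exponential moments and a sum over partitions. The original is already short if Hoeffding's inequality is taken as given, so the saving is modest in absolute terms. It consists of removing three steps.

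**The tail inequality.** Hoeffding's inequality is proved by an exponential Markov bound with a free parameter, a reduction to two-point distributions, a second-derivative estimate, and an optimization of the parameter. We need only a second-derivative estimate and one use of Markov's inequality at the very end. After scaling, the parameter value $\mu$ serves all partitions at once, so there is nothing to optimize.

**The two kinds of error.** The original proof counts wrongly separated pairs $\delta_+$ and wrongly joined pairs $\delta_-$ separately. It obtains an exponent proportional to $(\delta_+\mu_+-\delta_-\mu_-)^2/(\delta_++\delta_-)$, which must then be bounded uniformly over the distant partitions. In (4) the exponent is linear in the error from the start. Every partition, near or distant, contributes at most one in expectation.

**The counting lemma.** The inductive bound of $n!$ on the number of partitions is only used after being relaxed to $n^n$. Labeling the vertices gives $n^n$ directly.

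## 5. Can the Remaining Ingredients Be Weakened?

Two quantitative facts are left in the proof, namely Lemma 1 and the count $n^n$. The following propositions do not rule out a differently organized proof. They show that both facts correspond to something in the theorem itself.

### 5.1. Does the Theorem Contain the Single-Edge Estimate?

It does. The classical change of measure of Cramér (1938) recovers Lemma 1 from the tail bound, so any proof of (3) also yields the lemma with its exact constant.

**Proposition 1** *The validity of (3) for all instances of the model implies Lemma 1.*

**Proof** Let $X$ be as in Lemma 1, with mean $m\ge\mu$. The lemma is immediate for constant $X$, so assume $X$ is not constant. Put $\phi=E(e^{-\mu X})$. Reweighting the law of $X$ by the strictly decreasing density $e^{-\mu x}/\phi$ gives a law with mean $m'<m$.

Fix $r<m'<q<m$ and $0<\epsilon<1$, and write $N=n(n-1)$. For $i\neq j$ let $W_{ij}=V_{ij}-q$. Here the $V_{ij}$ are independent, with the law of $X$ under $P$ and the reweighted law under $Q$. Under $P$, this is a planted model with a single cluster and margin $m-q$. Under $Q$, it is a planted model with $n$ singletons and a fixed positive margin.

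Let $A$ be the event that $\hat S$ separates at least $\epsilon N$ ordered pairs and $\sum V_{ij}\ge rN$. By (3) for $Q$ and the law of large numbers, $Q(A)\to1$. On $A$ we have $dQ/dP\le\phi^{-N}e^{-\mu rN}$, so (3) for $P$ gives

$$Q(A)\le\phi^{-N}e^{-\mu rN}\,e^{\,n\ln n-\epsilon N(m-q)^2/2}.$$

Taking logarithms, dividing by $N$ and letting $n\to\infty$ yields $\ln\phi\le-\mu r-\epsilon(m-q)^2/2$. Now let $r,q\to m'$ and $\epsilon\to1$. With $s=m-m'$, we obtain

$$\ln\phi\le-\mu m+\mu s-s^2/2\le-\mu m+\mu^2/2\le-\mu^2/2 .\qquad∎$$

### 5.2. Is the Term $n\ln n$ an Artifact of Counting?

It is not, except possibly for a constant factor. We show this with the familiar greedy construction of cliques in a random graph (cf. Grimmett & McDiarmid, 1975).

**Proposition 2** *Let $S^*$ consist of singletons, and let each $W_{ij}$, $i\neq j$, be $+1$ with probability $1/4$ and $-1$ otherwise. Then $P\big(d(\hat S,S^*)\ge\frac1{12}n\ln n\big)\to1$.*

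**Proof** Call $i$ and $j$ adjacent if $W_{ij}=W_{ji}=1$. Unordered pairs are adjacent independently with probability $1/16$. Put $k=\lfloor\frac12\log_{16}n\rfloor$ and $h=\lfloor n/(2k)\rfloor$, and fix $k$ disjoint groups of $2h$ vertices each.

We build $h$ disjoint cliques one after another. For each clique, we visit the groups in order and take the first unused vertex that is adjacent to all members chosen so far. Every step has at least $h$ unused candidates. No pair is inspected twice, since the pairs between a vertex and a later group are inspected only when the clique of that vertex is extended to that group. Given the past, a step therefore fails with probability at most $(1-16^{-k})^h\le e^{-h/\sqrt n}$. There are at most $n$ steps, so all succeed with probability tending to one.

These cliques, together with the remaining singletons, form a partition of cost $cost_W(S^*)-hk(k-1)$, and $\hat S$ costs no more. By (1), each misclassified edge changes the cost by at most one. Hence

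$$d(\hat S,S^*)\ge hk(k-1)=(1+o(1))\frac{n\ln n}{4\ln16},$$

and $4\ln16<12$. ∎

In this instance $\mu=1/2$ and $b-a=2$. If $n\ln n$ in (3) could be replaced by $o(n\ln n)$, the probability in Proposition 2 would tend to zero instead of one.

## 6. Conclusions and Future Work

We proved the error bound of Joachims and Hopcroft, with its original constants, from a single-edge estimate and the pointwise inequality (4). The argument gives an exponential moment bound at no extra cost. The single-edge estimate is itself a consequence of the theorem, and the term $n\ln n$ is of the right order.

Joachims and Hopcroft asked whether independence of the weights can be relaxed. The proof above uses independence only to conclude that $E\big(\prod_{(i,j)\in D(S)}Z_{ij}\big)\le1$ for each partition $S$, so Theorem 1 holds for every joint distribution with this property. It would be useful to know which realistic models of dependent edges have it.
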